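# The Topology of Feasible Sets for Semidefinite Variational Inequalities with Symmetric Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Continuous symmetric coupled constraints on a compact convex body, with nonempty convex constraint sets, are studied without assuming convexity on the diagonal. A compact polyhedron is shown to be homeomorphic to the feasible set of such a constraint, in some dimension, if and only if it has the mod 2 cohomology of a point. Under the Slater condition the feasible set is a topological ball in dimensions at most three, and this fails in every higher dimension. If the constraint function is also convex in its second argument, the Slater condition gives a ball in all dimensions. Polynomial constraints are constructed for which every variational inequality with a continuous gradient mapping has at least a prescribed number of solutions.

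2020 *Mathematics Subject Classification*. 90C33, 90C22, 55M35.

*Key words and phrases*. Semidefinite variational inequalities; Coupled constraints; Feasible set; Involution.

## 1. Introduction and Preliminaries

Throughout, $\Re^n$ carries the Euclidean norm, $B(x,r)$ is a closed ball, and $\Pi_C$ is the projection onto a closed convex set $C$. We write $S^p$ for the symmetric $p\times p$ matrices, ordered by $\preceq$. A *convex body* is a compact convex set with nonempty interior. A compact space is *mod 2 acyclic* if its Čech cohomology with coefficients in $\mathbb Z/2$ is that of a point. In particular, such a space is nonempty and connected.

Let $\Omega\subset\Re^n$ be a convex body, $F:\Omega\to\Re^n$ and $G:\Omega\times\Omega\to S^p$. Put
$$K(x)=\{y\in\Omega\mid G(x,y)\preceq0\}.$$
The semidefinite variational inequality with coupled constraints asks for $\bar x\in K(\bar x)$ with
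$$\langle F(\bar x),y-\bar x\rangle\ge0,\quad\text{for all }y\in K(\bar x).\tag{1.1}$$
Its *feasible set* is
$$D=\{x\in\Omega\mid x\in K(x)\}=\{x\in\Omega\mid G(x,x)\preceq0\}.\tag{1.2}$$

For diagonal matrices, Problem (1.1) was studied by Antipin [1], who singled out the symmetric constraints, $G(x,y)=G(y,x)$. Wang and Wang [2] extended this notion to matrix functions and proposed an augmented Lagrange method. Their convergence theorem assumes that $x\mapsto G(x,x)$ is convex, so that $D$ is convex. The usual hypothesis for a quasi-variational inequality is instead that the sets $K(x)$ are convex. We ask what symmetry says about $D$ under this hypothesis.

**Definition 1.1.** *The constraint $G$ is called admissible if it is continuous and symmetric, and every $K(x)$ is nonempty and convex. It satisfies the Slater condition if for each $x\in\Omega$ there is $y\in\Omega$ with $G(x,y)\prec0$. It is called regular if it is admissible and such points $y$ are dense in $K(x)$ for each $x$.*

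Without symmetry, every nonempty closed set $X\subset\Omega$ is a feasible set. Indeed, take $x_0\in X$ and
$$G(x,y)=\Big\|y-x-\frac{\operatorname{dist}(x,X)}{\operatorname{diam}\Omega}(x_0-x)\Big\|^2.$$
For admissible constraints we prove the following results.

1. A compact polyhedron is homeomorphic to a feasible set, in some dimension, if and only if it is mod 2 acyclic (Theorem 4.1). Thus a disc attached to a circle by a map of degree $k$ occurs exactly when $k$ is odd.
2. Under the Slater condition, $D$ is a topological ball if $n\le3$ (Theorem 2.1). For each $n\ge4$ it may fail to be simply connected, and every mod 2 acyclic polyhedron occurs up to homotopy in some dimension. One polynomial inequality suffices for these examples (Theorem 4.2).
3. If the Slater condition holds and $G(x,\cdot)$ is a convex function, then $D$ is a topological ball for every $n$ (Theorem 3.1).

The closest earlier results are topological. Ricceri [3] proved that the fixed points of a closed-convex-valued contraction form an absolute retract; we impose no Lipschitz condition. When all $K(x)$ are singletons, symmetry means that $K$ is an involution. The restriction on $D$ is then Smith's theorem [4], and Jones [5] proved a converse.

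The necessity in our first result follows directly from Smith's theorem. The sufficiency needs a new construction, because Jones's involutions either act on complexes that need not be convex, or act smoothly on balls and have manifolds as fixed sets. The examples in the second result are obtained by thickening involutions of Jones, Mazur and Poénaru. Aumann and Hart [6] showed that sets with convex sections need not be describable by separately convex functions; see also [7]. The second and third results show that this distinction changes the topology of the feasible set.

Section 2 gives the general properties of $D$, and Section 3 treats functions convex in $y$. Section 4 contains the constructions, which are applied to Problem (1.1) in Section 5.

We recall three known results. An *involution* is a continuous map $f$ with $f\circ f=\mathrm{id}$.

**Lemma 1.1.** (a) (Vietoris–Begle, [8]) *A continuous surjection of compact metric spaces with mod 2 acyclic fibres induces an isomorphism in mod 2 Čech cohomology.*

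(b) (Smith, [4, Chapter III]) *The fixed set of an involution of a finite-dimensional, mod 2 acyclic, compact metric space is mod 2 acyclic.*

**Lemma 1.2** ([5]; see also [9]). *Let $N\subset\Re^m$ be a compact smooth $m$-dimensional submanifold with boundary. If $N$ is mod 2 acyclic, then it is diffeomorphic to the fixed set of a smooth involution of a closed Euclidean ball.*

**Lemma 1.3** ([10], [11]). *The standard 4-sphere has a smooth involution whose fixed set is a connected 3-manifold that is not simply connected.*

The fixed set $M$ of a smooth involution of a ball is a submanifold which meets the boundary sphere transversally, exactly in $\partial M$. We also use that a regular neighbourhood of a compact polyhedron in $\Re^m$ deformation retracts onto that polyhedron and is homeomorphic to a compact smooth $m$-dimensional submanifold of $\Re^m$ [12].

## 2. The Properties of Feasible Sets of Symmetric Constraints

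In this section $G$ is admissible.

**Property 2.1.** *The set $D$ is mod 2 acyclic.*

**Proof.** The graph $\Gamma=\{(x,y)\mid y\in K(x)\}$ is compact, and its projection onto $\Omega$ has nonempty convex fibres. By Lemma 1.1(a), $\Gamma$ is mod 2 acyclic. Symmetry makes $(x,y)\mapsto(y,x)$ an involution of $\Gamma$, whose fixed set is a copy of $D$. Lemma 1.1(b) applies. □

**Property 2.2.** *If $x\in D$, $z\in[x,y]$ and $y\in K(x)\cap K(z)$, then $z\in D$.*

**Proof.** Since $x,y\in K(x)$, we have $z\in K(x)$, and hence $x\in K(z)$. Therefore $z\in[x,y]\subset K(z)$. □

**Theorem 2.1.** *Let $G$ be admissible and satisfy the Slater condition. Near each boundary point, $D$ is the epigraph of a Lipschitz function in suitable coordinates. In particular, $D$ is a compact $n$-manifold with boundary. If $n\le3$, it is homeomorphic to a closed $n$-ball.*

**Proof.** Let $x_0\in\partial D$. By continuity we can choose $y_0\in\operatorname{int}\Omega$ with $y_0\ne x_0$ and $G(x_0,y_0)\prec0$. There is then $0<r<\|y_0-x_0\|$ such that
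$$B(y_0,r)\subset K(z),\quad\text{for all }z\in\Omega\cap B(x_0,r).$$
Put $U=B(x_0,r/4)$. Suppose that $x\in D\cap U$ and $z=x+tw\in U$, where $t\ge0$ and $w\in B(y_0-x_0,r/2)$. Then $t\le1$ and $x+w\in B(y_0,r)$, so $z\in D$ by Property 2.2.

Thus $(x+V)\cap U\subset D$ for all $x\in D\cap U$, where $V$ is a fixed convex cone with nonempty interior. This cone condition characterizes local Lipschitz epigraphs [13].

By Property 2.1, $D$ is an interval if $n=1$ and a disc if $n=2$. If $n=3$, Lefschetz duality shows that the closed surface $\partial D$ has the mod 2 homology of a 2-sphere, so it is a 2-sphere. It is locally flat, being locally a graph. By the generalized Schoenflies theorem [14], the compact region $D$ that it bounds is a ball. □

## 3. Feasible Sets from Separately Convex Constraint Functions

We call $G$ *convex in $y$* if
$$G(x,(1-s)y+sy')\preceq(1-s)G(x,y)+sG(x,y')$$
for all $x,y,y'\in\Omega$ and $s\in[0,1]$. No differentiability is assumed in this section.

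**Theorem 3.1.** *Let $G$ be admissible, convex in $y$, and satisfy the Slater condition. Then a homeomorphism of $\Re^n$ maps $\Omega$ onto $D$. In particular, $D$ is homeomorphic to a closed $n$-ball.*

**Proof.** Put $g(x,y)=\lambda_{\max}(G(x,y))$ and $\gamma(x)=g(x,x)$, so that $D=\{\gamma\le0\}$. The function $g$ is continuous, symmetric and convex in each variable. Hence
$$\gamma((1-s)x+sy)\le(1-s)^2\gamma(x)+2s(1-s)g(x,y)+s^2\gamma(y).\tag{3.1}$$

Cover $\Omega$ by finitely many open sets $U_j$, with points $y_j\in\operatorname{int}\Omega$ such that $g(\cdot,y_j)<0$ on $U_j\cap\Omega$. A partition of unity gives a smooth map $y:\Re^n\to\operatorname{conv}\{y_j\}$ and a number $\delta>0$ with
$$g(x,y(x))\le-\delta,\quad\text{for all }x\in\Omega.$$
Let $\theta_t$ be the flow of $\dot x=y(x)-x$, an analogue of the best response dynamics of game theory. It exists for all real $t$, since $y$ is bounded. For $t>0$, variation of constants gives
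$$\theta_t(x)=e^{-t}x+(1-e^{-t})\bar y_t,\tag{3.2}$$
where $\bar y_t\in\operatorname{conv}\{y_j\}$ and $\bar y_t\to y(x)$ as $t\downarrow0$. Thus $\theta_t(\Omega)\subset\operatorname{int}\Omega$ for $t>0$.

By (3.1) and (3.2), the upper right Dini derivative of $\gamma$ along the flow is at most $-2(\gamma+\delta)$. Therefore
$$\gamma(\theta_t(x))+\delta\le e^{-2t}(\gamma(x)+\delta),\quad\text{for all }x\in\Omega,\ t\ge0.\tag{3.3}$$

Define $\Theta:\partial\Omega\times\Re\to\Re^n$ by $\Theta(\xi,t)=\theta_t(\xi)$. Each orbit meets $\partial\Omega$ at most once, so $\Theta$ is injective. By invariance of domain, it is a homeomorphism onto an open set. Moreover, $\Theta(\xi,t)\in\Omega$ exactly when $t\ge0$.

Every $x\in\Omega\setminus D$ lies in the image of $\Theta$. Otherwise its backward orbit would stay in $\Omega$, and (3.3) would give $\gamma(\theta_{-t}(x))+\delta\ge e^{2t}\delta$ for all $t\ge0$. This is impossible because $\gamma$ is bounded.

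For $\xi\in\partial\Omega$, let $\tau(\xi)$ be the first time $t\ge0$ at which $\theta_t(\xi)\in D$. By (3.3), $\tau$ is bounded by some $t_0$. Also, $\gamma(\theta_t(\xi))$ is positive for $0\le t<\tau(\xi)$ and, by (3.3), negative for $t>\tau(\xi)$. These strict inequalities imply that $\tau$ is continuous. We have shown that
$$\Omega\setminus D=\{\Theta(\xi,t)\mid0\le t<\tau(\xi)\}.$$

On each line $\{\xi\}\times\Re$, take the homeomorphism which fixes the complement of $(-1,t_0+1)$, sends $0$ to $\tau(\xi)$, and is affine on the two remaining intervals. Transported by $\Theta$, these maps give a compactly supported homeomorphism of the image of $\Theta$. Its extension by the identity maps $\Omega$ onto $D$. □

**Corollary 3.1.** *Let $G$ be admissible and convex in $y$. Then $D$ is a decreasing intersection of topological closed $n$-balls. If $D$ is homeomorphic to a polyhedron or a manifold with boundary, it is contractible.*

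**Proof.** Apply Theorem 3.1 to $G-k^{-1}I$, $k=1,2,\dots$. Under the additional assumption, $D$ is a retract of an open neighbourhood. That neighbourhood contains one of the balls, so $D$ is a retract of a ball. □

**Remark 3.1.** The ball in Theorem 3.1 need not be convex or even star-shaped. Let $\Omega=[-1,1]^2$, let $h:[-1,1]\to(0,1)$ be of class $C^2$, and put
$$G(x,y)=x_2+y_2-h(x_1)-h(y_1)+c(x_1-y_1)^2,\qquad 2c\ge\max h''.$$
This function is convex in $y$, and $(x_1,-1)$ is a Slater point for $x$. The feasible set is $\{x\in\Omega\mid x_2\le h(x_1)\}$.

## 4. The Constructions Involving Involutions of a Ball

We now prove the converse of Property 2.1 for polyhedra. We start with an involution whose fixed set is a manifold neighbourhood of the given polyhedron, and collapse that neighbourhood onto the polyhedron. The collapse does not commute with the involution, which therefore becomes set-valued. Its values must then be made convex. For this we use a version, for convex bodies, of Klee's shearing argument [15].

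**Lemma 4.1.** *Let $A_1,A_2\subset\Re^n$ be convex bodies, $Z$ a compact metric space, and $e_i:Z\to A_i$ continuous maps which identify the same pairs of points. Suppose that $e_1^{-1}(\partial A_1)=e_2^{-1}(\partial A_2)$, and that each $e_i(Z)$ lies in an affine subspace of dimension $q$, where $n\ge2q+3$. Then there is a homeomorphism $h:A_1\to A_2$ with $h\circ e_1=e_2$.*

**Proof.** Passing to a quotient of $Z$, we may assume that both maps are embeddings. Enlarge the subspace containing $e_i(Z)$ to a subspace of dimension $q+1$ containing an interior point of $A_i$. It then contains a point of $\partial A_i$ outside $e_i(Z)$.

Map $A_i$ radially, from that interior point, onto a round ball, and invert at the image of that boundary point. This identifies $A_i$ with the one-point compactification of $\mathcal H=\Re^{n-1}\times[0,\infty)$, and gives
$$e_i=(c_i,0,u_i),\qquad c_i:Z\to\Re^q,\quad u_i:Z\to[0,\infty).$$
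The heights $u_1,u_2$ have the same zeros. It suffices to match the two embeddings by homeomorphisms of $\mathcal H$.

First add the height to horizontal coordinate number $q+1$. The horizontal part of $e_i$ becomes the embedding $b_i=(c_i,u_i):Z\to\Re^{q+1}$. After a permutation of coordinates,
$$e_1=(b_1,0,0,u_1),\qquad e_2=(0,b_2,0,u_2).$$
By Tietze's theorem, $b_2b_1^{-1}$ and $b_1b_2^{-1}$ extend to continuous self-maps $\alpha$ and $\beta$ of $\Re^{q+1}$. Apply the shear $(v,w)\mapsto(v,w+\alpha(v))$ to $e_1$, and the shear $(v,w)\mapsto(v+\beta(w),w)$ to $e_2$. Both embeddings now have horizontal part $b=(b_1,b_2,0)$.

Extend $u_ib^{-1}$ to nonnegative continuous functions on $\Re^{n-1}$, and add $\operatorname{dist}(\cdot,b(Z))$ to each. The resulting functions $\hat u_1,\hat u_2$ have the same zeros. On each vertical ray, map $[0,\hat u_1]$ linearly onto $[0,\hat u_2]$ and translate the remainder.

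This map moves points by at most $|\hat u_1-\hat u_2|$, so it is continuous also over the common zeros. Its inverse has the same form, and it carries $e_1$ to $e_2$. □

**Theorem 4.1.** *A compact polyhedron $X$ is homeomorphic to the feasible set of an admissible constraint, in some dimension, if and only if $X$ is mod 2 acyclic. In that case $\Omega$ can be taken to be a box and $G$ to be a scalar $C^\infty$ function.*

**Proof.** Necessity is Property 2.1. Suppose that $X$ is mod 2 acyclic.

*Step 1: a neighbourhood with convex fibres.* Realize $X$ as a subcomplex of the standard simplex in $\Re^m$. The map $z\mapsto z/\max_i z_i$ takes it homeomorphically onto a union of faces of the unit cube. So we may assume that $X$ is a union of faces of $[-1,1]^m$. Put
$$\rho=\Pi_{[-1,1]^m},\qquad N=\{z\in[-3,3]^m\mid\rho(z)\in X\}=2X+[-1,1]^m.$$
This is the cubical regular neighbourhood of $2X$, so it is a mod 2 acyclic manifold with boundary.

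The hyperplanes on which one coordinate is an odd integer divide $\Re^m$ into closed cubes, which we call tiles. The set $N$ is a union of tiles. For $a\in X$, the fibre $N_a=N\cap\rho^{-1}(a)$ is a box which contains $a$ and lies in one tile.

Let $d_1,\dots,d_J$ be the $\ell^1$-distances to those tiles which meet $N$ but are not contained in it. Each $d_j$ is affine on every tile, and
$$\partial N=\{z\in N\mid\min_j d_j(z)=0\}.\tag{4.1}$$

By Lemma 1.2, there is an involution $f_0$ of a ball $B_0\subset\Re^l$ whose fixed set we may identify with $N$, so that $N\cap\partial B_0=\partial N$. Choose
$$n\ge2\max\{l+1,\ 2m+2,\ 2m+1+J\}+3,$$
and put
$$B=B_0\times[-1,1]\times[-1,1]^{n-l-1},\qquad f(b,t,w)=(f_0(b),-t,-w).$$
We regard $Z=N\times[-1,1]$ as a subset of $B$ by setting $w=0$. The fixed set of $f$ is $N\times\{0\}\subset Z$, and $Z$ meets $\partial B$ in
$$Z_0=(\partial N\times[-1,1])\cup(N\times\{-1,1\}).$$

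*Step 2: the convex model.* Let $\Lambda$ be a large number. Define
$$\Omega=[-\Lambda,\Lambda]^{2m}\times[0,1]\times[0,\Lambda]^J\times[-1,1]^{n-2m-1-J}$$
and $\omega:N\times[0,1]\to\Omega$ by
$$\omega(z,s)=\big(\rho(z),\ sz,\ s,\ sd_1(z),\dots,sd_J(z),\ 0\big).$$
This map has three properties.

* (a) It identifies only the pairs $(z,0),(z',0)$ with $\rho(z)=\rho(z')$.
* (b) By (4.1), $\omega(z,s)\in\partial\Omega$ exactly when $s\in\{0,1\}$ or $z\in\partial N$.
* (c) Each $\omega(N_a\times[0,1])$ is convex, being the cone with vertex $(a,0)$ over an affine image of $N_a$.

In the next step we construct a continuous surjection $\Phi:B\to\Omega$ such that
$$\Phi(z,t)=\omega(z,\max\{t,0\}),\quad\text{for }(z,t)\in Z,\tag{4.2}$$
and whose fibres are the sets $N_a\times[-1,0]$, $a\in X$, and single points.

*Step 3: construction of $\Phi$.* For $s\in[0,1]$, let $\psi_s:[-1,1]\to[-1,1]$ fix $\pm1$, send $0$ to $s-1$, and be affine on both halves. Put
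$$c_1(b,t,w)=(b,\psi_s(t),w),\qquad s=\min\{1,\operatorname{dist}(b,N)+\|w\|\}.$$
Then $c_1:B\to B$ is continuous and onto. Its only nontrivial fibres are $\{z\}\times[-1,0]$, $z\in N$. On $Z$ it is the map $(z,t)\mapsto(z,2\max\{t,0\}-1)$.

Next consider the convex body
$$A=[-\Lambda,\Lambda]^m\times\{v\in\Re^{n-m}\mid\|v\|\le\Lambda,\ v_{n-m}\ge0\}$$
and the embedding $e:Z\to A$ given by
$$e(z,t)=\big(\rho(z);\ z-\rho(z),\ t+1,\ 0,\dots,0,\ \operatorname{dist}((z,t),Z_0)\big).$$
For large $\Lambda$ we have $e^{-1}(\partial A)=Z_0$. By Lemma 4.1, $e$ extends to a homeomorphism $h_1:B\to A$.

Let $E=e(N\times\{-1\})$. Its fibre over $a\in X$ is $(N_a-a)\times\{0\}$, a convex set containing $0$. Its other fibres are empty. For unit vectors $v$ with $v_{n-m}\ge0$ and for $0\le r\le\Lambda$, define
$$c_2(a,rv)=\left(a,\ \Lambda\,\frac{\int_0^r\operatorname{dist}((a,sv),E)\,ds}{\int_0^\Lambda\operatorname{dist}((a,sv),E)\,ds}\,v\right).$$
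For large $\Lambda$ the denominator is bounded away from zero. Hence $c_2:A\to A$ is continuous and onto.

Each ray meets $E$ in an initial segment, possibly empty. Thus $c_2$ collapses each fibre of $E$ to a point and makes no other identifications. Also $c_2^{-1}(\partial A)=\partial A$, since $E\subset\partial A$. Finally, $c_2$ preserves the coordinate subspace of dimension $2m+2$ containing $e(Z)$.

By (a) and (b), Lemma 4.1 applies to $c_2\circ e$ and $(z,t)\mapsto\omega(z,(t+1)/2)$. Let $h_2:A\to\Omega$ be the resulting homeomorphism. Then
$$\Phi=h_2\circ c_2\circ h_1\circ c_1$$
satisfies (4.2) and has the required fibres.

*Step 4: the constraint.* The set
$$\Gamma=\{(\Phi(\zeta),\Phi(f(\zeta)))\mid\zeta\in B\}$$
is compact and symmetric. Choose a nonnegative $C^\infty$ function $G_0$ whose zero set is $\Gamma$, and let $G(x,y)=G_0(x,y)+G_0(y,x)$. Then
$$K(x)=\Phi\big(f(\Phi^{-1}(x))\big)\neq\emptyset.$$

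If $x=(a,0)$ with $a\in X$, then $f(\Phi^{-1}(x))=N_a\times[0,1]$. By (4.2) and (c), $K(x)$ is convex and contains $x$.

For any other $x$, the fibre $\Phi^{-1}(x)$ is a single point $\zeta\notin N\times[-1,0]$. Then $f(\zeta)\ne\zeta$, so $K(x)$ is a single point different from $x$. Therefore $G$ is admissible and $D=X\times\{0\}$. □

By Theorem 2.1, the Slater condition cannot be added to Theorem 4.1, since it forces $D$ to be a manifold. However, it places no further restriction on the homotopy type.

**Theorem 4.2.** (a) *Every mod 2 acyclic compact polyhedron is homotopy equivalent to the feasible set of a regular scalar polynomial constraint, in some dimension.*

(b) *For every $n\ge4$ there is a regular scalar polynomial constraint on a convex body in $\Re^n$ whose feasible set is not simply connected.*

**Proof.** Let $f$ be a smooth involution of a closed ball $\Omega$, with fixed set $M$. We construct a regular polynomial constraint whose feasible set deformation retracts onto $M$. Put
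$$H(x,y)=\|y-f(x)\|^2+\|x-f(y)\|^2.$$
At $y=f(x)$ both residuals vanish, so
$$\nabla_y^2H=2I+2f'(y)^\top f'(y)\succeq2I.$$
By compactness, there is $r>0$ such that $\nabla_y^2H(x,y)\succeq I$ whenever $x\in\Omega$ and $y\in\Omega\cap B(f(x),r)$.

The function $u(x)=H(x,x)=2\|x-f(x)\|^2$ vanishes exactly on $M$. Its Hessian at $a\in M$ has kernel $\ker(I-f'(a))$, which is the tangent space of $M$. Take a tubular neighbourhood of $M$ in $\Omega$ whose fibres over $\partial M$ lie in $\partial\Omega$. If it is small enough, $u$ has positive derivative along its radii away from $M$. Choose $\varepsilon>0$ so that $2\varepsilon<r^2$ and $\{u\le2\varepsilon\}$ lies in this neighbourhood.

Approximate $H$ in $C^2(\Omega\times\Omega)$ by a polynomial, and symmetrize it to obtain $P$. Put $G=P-\varepsilon$. For a sufficiently close approximation, the following hold.

* The function $G(x,\cdot)$ is convex on $\Omega\cap B(f(x),r)$, positive on the rest of $\Omega$, and negative at $f(x)$.
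* The function $G(x,x)$ is negative where $u\le\varepsilon/2$ and positive where $u\ge2\varepsilon$. In between, its radial derivative is positive.

The first statement shows that $G$ is regular. The second shows that $D$ lies in the tubular neighbourhood and meets each radius in an initial segment. Hence $D$ deformation retracts onto $M$.

For (a), apply Lemma 1.2 to a smooth regular neighbourhood of the polyhedron.

For (b), take the involution of Lemma 1.3 and remove a small invariant open ball about a fixed point. By the disc theorem, the complement is diffeomorphic to the standard closed 4-ball. The fixed set loses an open 3-ball, which does not change its fundamental group. This settles $n=4$. For $n>4$, use the same $G$ on $\Omega\times[-1,1]^{n-4}$. □

**Remark 4.1.** The mapping $K$ in Theorem 4.2(b) has a symmetric description, namely $G$. It also has a description that is convex in $y$, namely $\operatorname{dist}(y,K(x))\le0$. By Theorem 2.1 and Corollary 3.1, no continuous matrix function of any size describes $K$ and has both properties.

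## 5. The Number of Solutions

The topology of $D$ forces Problem (1.1) to have several solutions. The counting argument below is the classical one of Lusternik and Schnirelmann [16], and Property 2.2 supplies the deformation that it needs.

For $C\subset D$, let $\operatorname{cat}C$ be the least number of open subsets of $D$, each contractible within $D$, that cover $C$.

**Theorem 5.1.** *Let $G$ be regular and $F=\nabla\varphi$, where $\varphi$ is continuously differentiable near $\Omega$. Then Problem (1.1) has at least $\operatorname{cat}D$ solutions. Consequently, for every $k\ge2$ there is a regular scalar polynomial constraint for which Problem (1.1) has at least $k$ solutions for every such $\varphi$, including every strongly convex one.*

**Proof.** We may assume that the solution set $\Sigma$ is finite. Let $x_0\in D\setminus\Sigma$. By regularity there is $y\in\Omega$ with $G(x_0,y)\prec0$ and $\langle F(x_0),y-x_0\rangle<0$. Hence $x_0$ has a relatively open neighbourhood $U\subset\Omega$ such that
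$$y\in K(z),\qquad\langle F(z),y-x\rangle<0,\quad\text{for all }x,z\in U.\tag{5.1}$$

Take a locally finite partition of unity $\{\chi_j\}$ on $D\setminus\Sigma$, with supports in such neighbourhoods $U_j$ and associated points $y_j$. Put $y(x)=\sum_j\chi_j(x)y_j$. By local finiteness, there is a continuous $t:D\setminus\Sigma\to(0,1]$ with $t(x)\le\operatorname{dist}(x,\Sigma)$ such that the segment from $x$ to
$$T(x)=x+t(x)(y(x)-x)$$
lies in every $U_j$ with $\chi_j(x)>0$.

For $z$ on this segment, (5.1) gives $y(x)\in K(x)\cap K(z)$ and $\langle F(z),y(x)-x\rangle<0$. So the segment lies in $D$ by Property 2.2, and $\varphi(T(x))<\varphi(x)$. Extended by the identity on $\Sigma$, the map $T:D\to D$ is continuous and homotopic to the identity. In particular, $\operatorname{cat}C\le\operatorname{cat}T(C)$ for all $C\subset D$.

Let $D^c=\{x\in D\mid\varphi(x)\le c\}$. Since $D$ is a connected manifold, the finitely many solutions at level $c$ have an open neighbourhood $W$ contractible within $D$. We take $W=\emptyset$ if there are none. By compactness, for some $\varepsilon>0$,
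$$T(D^{c+\varepsilon}\setminus W)\subset D^{c-\varepsilon}.$$
Thus $\operatorname{cat}D^c$ increases only at levels containing a solution, and by at most one at each. It goes from $0$ to $\operatorname{cat}D$, which proves the first assertion.

For the second, let $Y$ be a disc attached to a circle by a map of degree three. The product $Y^{k-1}$ is mod 2 acyclic, so Theorem 4.2(a) realizes its homotopy type as $D$. With coefficients in $\mathbb Z/3$, it has a nonzero cup product of $k-1$ classes of degree one. Hence $\operatorname{cat}D\ge k$ by the cup-length bound [16]. □

## 6. Conclusions

For symmetric coupled constraints with nonempty convex constraint sets on a convex body, mod 2 acyclicity is the only restriction on the homeomorphism type of a polyhedral feasible set. The Slater condition guarantees a ball exactly in dimensions at most three. Together with convexity of the constraint function in $y$, it guarantees a ball in all dimensions.

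We have not determined which contractible polyhedra occur when $G$ is convex in $y$ and the Slater condition fails, and we have not treated unbounded $\Omega$.
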